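# A Hidden Contrast in High-Order Joint-Diagonalization Criteria for Many Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—The JADE and STOTD contrasts extend to cumulants of any order $R\ge3$. We ask what these extensions maximize when they are computed from $T$ samples and the number $N$ of sources is large. The mixture is noise-free, the samples are i.i.d. with bounded moments, and $T$ is polynomial in $N$. We show that at high orders the estimation errors add up to a second, explicit function of the outputs. For generalized JADE with $R\ge5$ and $T\ge N^{2+\varepsilon}$, it is the sum of the signed output kurtoses, with weight $N^{R-2}/T$. For identically distributed sources this determines the sample size at which the global maximizer separates all but a vanishing proportion of them. If the kurtosis $\kappa_4$ is positive, $N^{2+\varepsilon}$ samples suffice and $N^{2-\varepsilon}$ do not, whatever the order. This holds even if the cumulant $\kappa_R$ is zero, so that the exact criterion vanishes identically. If $\kappa_4$ is negative, there is a sharp threshold at $|\kappa_4|N^{R-2}/\kappa_R^2$. Between $N^{2+\varepsilon}$ and this threshold, every fixed point of the Jacobi algorithm mixes every output completely. Adding fifth-order matrices to JADE can therefore destroy the separation. A threshold is also derived for generalized STOTD with $R\ge7$ and zero skewness, and sample splitting is shown to remove the effect.**

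***Index Terms*—Blind source separation, contrast function, high dimension, high-order statistics, joint-diagonalization, sample size.**

## I. INTRODUCTION

Several block algorithms for source separation maximize a contrast [1] by jointly diagonalizing slices of the fourth-order cumulant tensor. JADE [2] uses matrices, and STOTD [3] uses third-order tensors. Moreau [4] placed both contrasts in a family defined at every order $R\ge3$. He showed that the two-source solution keeps its form at every order, and proposed combining orders to gain robustness.

With exact statistics, all members of the family select the same separators, provided at most one source cumulant of the chosen order vanishes. With estimated statistics the matter is less clear. The generalized JADE criterion involves $N^{R-2}$ matrices, and squaring turns the estimation variance of each of them into a bias.

For fixed $N$, the asymptotic performance at orders three and four is given in [5] and [6]. For growing $N$, Auddy and Yuan [7] study order four. They show that maximizing the sample kurtosis fails below $N^2$ samples, and they construct a tractable estimator at that size. For any order and light tails, Tang, Han and Zhang [8] bound the spectral error of the sample cumulant tensor by a multiple of $\max(N^{R/2}/T,\sqrt{N/T})$. This suggests that a criterion of order $R$ needs about $N^{R/2}$ samples. The same scale governs the unfolding of a tensor in white noise [9].

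In this paper, we show that for generalized JADE with $R\ge5$ this prediction fails in both directions. The required size is about $N^2$ for sources of positive kurtosis and is of order $N^{R-2}$ for sources of negative kurtosis. The reason is that the bias acts as a contrast in its own right, or as the negative of one.

Bias in the Gram matrix of a long unfolding is familiar under heteroskedastic noise, where it is removed by deleting a diagonal [10], [11]. The closest calculation we know is [12, Prop. 3.11], which gives the expected Gram matrix of the one-mode unfolding of a fourth-moment tensor, together with an unbiased version. Here we identify the bias at every order, uniformly over the separator and with empirical whitening, and we determine its effect on the maximizers. To our knowledge, the resulting thresholds are new.

The paper is organized as follows. Section II gives the model. Section III identifies the hidden term. Section IV derives the thresholds, including those for combined orders. Section V shows how to remove the hidden term, and Section VI gives examples. The longer proofs are in the appendices.

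## II. PROBLEM FORMULATION

We observe
$$x(t)=Ma(t),\qquad t=1,\dots,T,$$
where $M$ is a real invertible $(N,N)$ matrix. The following assumptions hold throughout.

- **A1) Independence.** The $a(t)$ are independent copies of a vector $a$ whose components are independent, zero-mean and of unit power.
- **A2) Moments.** For every $q$, $\mathsf E|a_\ell|^q$ is bounded independently of $\ell$ and $N$.
- **A3) Dimensions.** The cumulant orders are fixed, $N\to\infty$, and $N^{1+\varepsilon}\le T\le N^{1/\varepsilon}$ for a fixed $\varepsilon>0$.

The cumulant of order $r$ of $a_\ell$ is denoted by $\kappa_{r,\ell}$. By *identically distributed sources* we mean sources with one common law that does not depend on $N$. We then write $\kappa_r$. Sample cumulants are the cumulants of the empirical distribution.

The data are whitened by any matrix $B$ that makes their sample covariance equal to $I$. The outputs are $y=HBx$, with $H$ orthogonal. Let $\hat\Sigma$ be the sample covariance of the sources, and let $W=\hat\Sigma^{-1/2}$. Since $BM\hat\Sigma^{1/2}$ is orthogonal,
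$$y=SWa,$$
where $S$ ranges over the orthogonal group as $H$ does. We shall see that $\|W-I\|\to0$, so $S$ plays the role of the global matrix. Its rows are denoted by $s_i$. Performance is measured by
$$\operatorname{ind}(S)=1-\frac1N\sum_{i,\ell}S_{i\ell}^4\in[0,1).$$
This index tends to zero exactly when all but a vanishing proportion of the outputs are each asymptotically a single source. A criterion *separates* if the index tends to zero in probability, uniformly over its global maximizers.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm. An event holds *with high probability* (w.h.p.) if, for every $D$, its probability exceeds $1-N^{-D}$ for large $N$. The letters $c$ and $C$ denote positive constants independent of $N$ and $T$.

## III. THE HIDDEN CONTRAST

### A. Recalls

Let $k\ge2$, $R>k$ and $m=R-k$. We consider
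$$\mathcal G_{R,k}=\sum_{i,j_1,\dots,j_m}\operatorname{Cum}[\underbrace{y_i,\dots,y_i}_{k},y_{j_1},\dots,y_{j_m}]^2 .\tag{1}$$
By [4, Props. 1 and 5], this is a contrast when at most one $\kappa_{R,\ell}$ is zero, and it is the joint-diagonalization criterion of $N^m$ tensors of order $k$. The case $k=2$ is generalized JADE, and the case $k=3$ is generalized STOTD.

Let $K$ be the cumulant tensor of order $R$ of $a$, unfolded as an $(N^m,N^k)$ matrix, and let $\hat K$ be its sample version. With exact statistics, (1) equals $\sum_i g(s_i)$, where
$$g(u)=|Ku^{\otimes k}|^2=\sum_\ell\kappa_{R,\ell}^2u_\ell^{2k}.$$
Since $S^{\otimes m}$ is orthogonal, the criterion actually computed is
$$\hat{\mathcal G}_{R,k}(S)=\sum_i\hat g(s_i),\qquad \hat g(u)=\big|W^{\otimes m}\hat K(Wu)^{\otimes k}\big|^2 .\tag{2}$$

### B. What the Sample Criterion Measures

The Appell polynomials $P_r$ of a random variable $z$ are defined by the formal series
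$$\frac{e^{\xi z}}{\mathsf Ee^{\xi z}}=\sum_{r\ge0}P_r(z)\frac{\xi^r}{r!}.$$
For a unit vector $u$ and $z=u^\top a$, put $V_k(u)=\mathsf EP_k(z)^2$. This is the asymptotic variance of the sample cumulant of order $k$ of $z$. From $P_2=z^2-1$ and $P_3=z^3-3z-\mathsf Ez^3$, we obtain
$$V_2(u)=2+\sum_\ell\kappa_{4,\ell}u_\ell^4,\tag{3}$$
$$V_3(u)=6+9\sum_\ell\kappa_{4,\ell}u_\ell^4+9\Big(\sum_\ell\kappa_{3,\ell}u_\ell^3\Big)^2+\sum_\ell\kappa_{6,\ell}u_\ell^6.\tag{4}$$
Finally, let
$$\lambda=\frac{N^{R-k}}T,\qquad \Lambda=\begin{cases}\max_\ell\kappa_{R,\ell}^2+\lambda,&R>2k,\\ 1,&R\le2k.\end{cases}$$

**Proposition 1:** *Let $T\ge N^{k+\varepsilon}$. There is $c>0$ such that, w.h.p.,*
$$\sup_{|u|=1}\big|\hat g(u)-g(u)-\lambda V_k(u)\big|\le N^{-c}\Lambda .\tag{5}$$

*Proof:* See Appendix B. ∎

The term $\lambda V_k$ has a simple origin. Each output enters $N^m$ sample cumulants, and most of them have variance close to $V_k/T$. The proposition states that nothing else contributes at leading order, even for directions $u$ that depend on the data.

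If $R\le2k$, then $\lambda\to0$ and the term is negligible. This case contains the original JADE and STOTD, and we include it for use with combined orders. If $R>2k$, there is a whole range
$$N^{k+\varepsilon}\le T\ll N^{R-k}$$
in which $\sum_iV_k(s_i)$ dominates the criterion. In this range, the function being maximized does not depend on $R$ at leading order.

### C. Smaller Samples

The exponent $k$ in Proposition 1 cannot be lowered.

**Proposition 2:** *Let $R>2k$ and $T\le N^{k-\varepsilon}$. Then, w.h.p., every global maximizer of $\hat{\mathcal G}_{R,k}$ satisfies*
$$\operatorname{ind}(S)\ge\frac1{k(k+1)}-o(1).$$

*Proof:* See Appendix C. ∎

Here the criterion rewards alignment with individual observations. This mechanism is known for the sample kurtosis [7], [13].

## IV. THRESHOLDS FOR JOINT-DIAGONALIZATION

### A. Joint-Diagonalization of Matrices

Following [4], consider a combination of orders
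$$\hat{\mathcal J}=\sum_{r=3}^R\gamma_r\hat{\mathcal G}_{r,2},$$
where the $\gamma_r$ are nonnegative and not all zero. Let $\lambda_r=N^{r-2}/T$, and let $\Lambda_r$ be the scale in Proposition 1 for order $r$ and $k=2$. In this subsection, $\Lambda=\sum_r\gamma_r\Lambda_r$. Define the *effective weight* of source $\ell$ by
$$w_\ell=\sum_r\gamma_r\big(\kappa_{r,\ell}^2+\lambda_r\kappa_{4,\ell}\big).\tag{6}$$
Note that $|w_\ell|\le C\Lambda$. Let also $q_\ell=\sum_iS_{i\ell}^4$. This number is close to one when source $\ell$ is isolated in one output. It is close to zero when that source is a small part of every output.

**Proposition 3:** *Let $T\ge N^{2+\varepsilon}$ and fix $\delta>0$. The following statements hold w.h.p.*

1. *Every global maximizer of $\hat{\mathcal J}$ satisfies*
$$\frac1N\sum_{w_\ell>0}w_\ell(1-q_\ell)+\frac1N\sum_{w_\ell<0}|w_\ell|q_\ell=o(\Lambda).$$
2. *Suppose that $w_\ell\le-\delta\Lambda$ for all $\ell$. If no plane rotation of two rows of $S$ increases $\hat{\mathcal J}$, then $\max_i\sum_\ell S_{i\ell}^4=o(1)$.*
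3. *Let $S$ be a signed permutation, and let $\theta$ be an optimal rotation angle for the outputs carrying sources $\ell$ and $\ell'$. Then $\sin^22\theta=o(1)$ if $w_\ell+w_{\ell'}\ge\delta\Lambda$, and $\sin^22\theta=1-o(1)$ if $w_\ell+w_{\ell'}\le-\delta\Lambda$.*

*Proof:* Put $\eta=N^{-c}$. By (3) and (5), the contribution of any row $u$ to $\hat{\mathcal J}$ is within $\eta\Lambda$ of a constant plus $\sum_\ell w_\ell u_\ell^4$.

For 1), we use the orthogonal discrete cosine matrix of size $n$, whose entries have modulus at most $\sqrt{2/n}$. Let $S_0$ act as this matrix on the sources with $w_\ell<0$, and as the identity on the others. At $S_0$, the $q_\ell$ with $w_\ell<0$ sum to at most 2. Every maximizer therefore satisfies
$$\sum_\ell w_\ell q_\ell\ge\sum_{w_\ell>0}w_\ell-C\Lambda-2N\eta\Lambda,$$
which is the claim.

For 2), put $F(u)=\sum_\ell|w_\ell|u_\ell^4$. No rotation of rows $i$ and $j$ lowers $F(s_i)+F(s_j)$ by more than $4\eta\Lambda$. The mean of $(\alpha\cos\theta+\beta\sin\theta)^4$ over $\theta$ is $\frac38(\alpha^2+\beta^2)^2$. Averaging over all rotations thus gives
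$$F(s_i)+F(s_j)\le\frac34\sum_\ell|w_\ell|(S_{i\ell}^2+S_{j\ell}^2)^2+4\eta\Lambda,$$
that is,
$$F(s_i)+F(s_j)\le6\sum_\ell|w_\ell|S_{i\ell}^2S_{j\ell}^2+16\eta\Lambda .$$
Now average over $j\ne i$. The rows and columns of $S$ have unit norm, so
$$\delta\Lambda\sum_\ell S_{i\ell}^4\le F(s_i)\le\frac{C\Lambda}{N-1}+16\eta\Lambda.$$

For 3), the criterion as a function of $\theta$ is within $2\eta\Lambda$ of a constant minus $\frac12(w_\ell+w_{\ell'})\sin^22\theta$. ∎

Hence the criterion sorts the sources by the sign of (6). Among sources whose weights are not negligible, it isolates almost all of those with positive weight and spreads almost all of those with negative weight.

Statement 2) covers every fixed point of the Jacobi algorithm. Statement 3) shows that initialization does not help. When the weights are negative, a Jacobi step started at the exact solution rotates by about $\pi/4$.

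### B. Sample Size for a Single Order

**Corollary 1:** *Consider $\hat{\mathcal G}_{R,2}$ with $R\ge5$ and identically distributed sources, and fix $\delta\in(0,1)$.*

1. *If $T\le N^{2-\varepsilon}$, the criterion does not separate.*
2. *If $\kappa_4>0$ and $T\ge N^{2+\varepsilon}$, it separates. This includes the case $\kappa_R=0$.*
3. *If $\kappa_4<0$, let*
$$T^*=\frac{|\kappa_4|}{\kappa_R^2}\,N^{R-2},\tag{7}$$
*with $T^*=\infty$ if $\kappa_R=0$. The criterion separates if $T\ge(1+\delta)T^*$. If $N^{2+\varepsilon}\le T\le(1-\delta)T^*$, then w.h.p. $\operatorname{ind}(S)=1-o(1)$ at every Jacobi fixed point, and in particular at every global maximizer.*

*Proof:* Statement 1) is Proposition 2. Otherwise, all weights equal $w=\kappa_R^2+\lambda\kappa_4$, and $\Lambda=\kappa_R^2+\lambda$. We have $w\ge c\Lambda$ in case 2), and also in case 3) when $T\ge(1+\delta)T^*$. We have $w\le-c\Lambda$ when $T\le(1-\delta)T^*$. Apply statements 1) and 2) of Proposition 3. ∎

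When $\kappa_R=0$, the exact criterion is identically zero. The separation in case 2) is then due entirely to the estimation errors.

### C. Combining Cumulants of Several Orders

With exact statistics, adding matrices of another order to a contrast again gives a contrast [4]. With estimated statistics, the added matrices can undo the separation.

**Corollary 2:** *Let the sources be identically distributed with $\kappa_4<0$. The criterion $\hat{\mathcal G}_{4,2}$ alone separates for $T\ge N^{2+\varepsilon}$. If instead $R\ge5$ and the $\gamma_r$ are fixed, with $\gamma_4>0$ and $\gamma_R>0$, then statement 3) of Corollary 1 holds for $\hat{\mathcal J}$ with*
$$T^*=\frac{\gamma_R|\kappa_4|}{\sum_r\gamma_r\kappa_r^2}\,N^{R-2}.$$

*Proof:* For order four alone, $w=\kappa_4^2+o(1)$ and $\Lambda=1$. For the combination,
$$w=\Big(\sum_r\gamma_r\kappa_r^2\Big)\Big(1-(1+O(1/N))\frac{T^*}{T}\Big),\qquad \Lambda\le C\Big(1+\frac{T^*}T\Big).$$
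Apply Proposition 3. ∎

### D. Joint-Diagonalization of Third-Order Tensors

For generalized STOTD, the kurtosis alone does not decide the outcome.

**Proposition 4:** *Consider $\hat{\mathcal G}_{R,3}$ with $R\ge7$, $T\ge N^{3+\varepsilon}$, and identically distributed sources with $\kappa_3=0$. Fix $\delta\in(0,1)$, and let*
$$\mu=\kappa_6+\min(6\kappa_4,\,9\kappa_4).$$
*If $\mu>0$, the criterion separates. If $\mu<0$, let $T^*=|\mu|N^{R-3}/\kappa_R^2$, with $T^*=\infty$ if $\kappa_R=0$. The criterion then separates if $T\ge(1+\delta)T^*$. If $T\le(1-\delta)T^*$, then w.h.p. every global maximizer has $\operatorname{ind}(S)\ge c$.*

*Proof:* Put $d_j(u)=1-\sum_\ell u_\ell^{2j}$. This is the probability that $j$ independent draws from the distribution $(u_\ell^2)_\ell$ are not all equal. If three draws are not all equal, at least two of the three pairs differ. Hence
$$d_2\le d_3\le\tfrac32d_2 .$$
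By (4), $g+\lambda V_3$ is a constant minus
$$D=9\lambda\kappa_4\,d_2+(\kappa_R^2+\lambda\kappa_6)\,d_3 .$$
At the two extreme values of $d_3$, this equals, respectively,
$$[\kappa_R^2+\lambda(\kappa_6+9\kappa_4)]\,d_2\quad\text{and}\quad\tfrac32[\kappa_R^2+\lambda(\kappa_6+6\kappa_4)]\,d_2 .\tag{8}$$
By Proposition 1, a maximizer of the criterion minimizes $\frac1N\sum_iD(s_i)$ to within $o(\Lambda)$. Also, $\frac1N\sum_id_2(s_i)=\operatorname{ind}(S)$. Put $w=\kappa_R^2+\lambda\mu$, the smaller of the two brackets in (8).

If $\mu>0$, or if $T\ge(1+\delta)T^*$, then $w\ge c\Lambda$. Consequently $D\ge wd_2$. Since $D$ vanishes on the rows of $I$, the index tends to zero.

If $\mu<0$ and $T\le(1-\delta)T^*$, then $w\le-c\Lambda$. The rows of the cosine matrix have $d_2$ and $d_3$ equal to $1-O(1/N)$. Rotating disjoint pairs of sources by $\pi/4$ gives $d_2=\frac12$ and $d_3=\frac34$ in all rows but at most one. By (8), one of these two matrices satisfies
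$$\frac1N\sum_iD(s_i)\le\tfrac34w+o(\Lambda).$$
Since $D\ge-C\Lambda d_2$, the index of a maximizer is bounded below. ∎

By Proposition 2, this criterion does not separate when $T\le N^{3-\varepsilon}$.

## V. REMOVING THE HIDDEN TERM

The hidden term comes from multiplying an estimate by itself. It can be removed by sample splitting, a standard device that is close in spirit to the corrections in [10]–[12].

Take three independent blocks of $T$ samples. Compute the whitening matrix from the third block. In (1), replace each squared cumulant by the product of its estimates from the first two blocks. Call the result
$$\tilde{\mathcal G}_{R,k}(S)=\sum_i\tilde g(s_i).$$

**Proposition 5:** *Let $R\ge2k$ and $T\ge N^{R/2+\varepsilon}$. Then, w.h.p.,*
$$\sup_{|u|=1}|\tilde g(u)-g(u)|\le N^{-c}.$$
*If $\min_\ell|\kappa_{R,\ell}|$ is bounded away from zero, $\tilde{\mathcal G}_{R,k}$ separates, whatever the other cumulants.*

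*Proof:* See Appendix D. ∎

Since $4\alpha\beta=(\alpha+\beta)^2-(\alpha-\beta)^2$, the function $\tilde{\mathcal G}_{R,k}$ is a difference of two joint-diagonalization criteria. For $k=2$ and $k=3$, the analytical rotation of [4, Sec. V] therefore still applies. One subtracts the two $(2,2)$ matrices before taking the eigenvector of the largest eigenvalue.

## VI. EXAMPLES

The following values come from the formulas above. They are asymptotic statements and not simulation results.

*Example 1: Binary sources.* Here $\kappa_4=-2$, $\kappa_5=0$ and $\kappa_6=16$. JADE separates with $N^{2+\varepsilon}$ samples. Adding the fifth-order matrices with equal weight leaves the exact criterion unchanged, but it raises the requirement to $N^3/2$. The sixth-order criterion alone has threshold $N^4/128$, whereas its split version needs at most $N^{3+\varepsilon}$ samples.

*Example 2: The MS($\alpha$) signals of [4].* These take the values $-1$, $0$ and $\alpha$, and they have
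$$\kappa_4=(\alpha-2)(\alpha+1),\qquad \kappa_5=(\alpha-1)(\alpha^2-9).$$
For $1<\alpha<2$, the fifth-order JADE criterion has threshold
$$T^*=\frac{(2-\alpha)(1+\alpha)}{(\alpha-1)^2(9-\alpha^2)^2}\,N^3 .$$
For every $\alpha>2$, it separates with $N^{2+\varepsilon}$ samples. This includes $\alpha=3$, where all exact fifth-order cumulants vanish.

*Example 3: Ternary sources.* Let each source equal $2$ or $-2$ with probability $1/8$ each, and $0$ otherwise. Then $\kappa_4=1$, $\kappa_6=-14$, $\kappa_8=106$ and $\mu=-8$. At order eight, generalized JADE separates with $N^{2+\varepsilon}$ samples. Generalized STOTD, built from the same cumulants, has threshold $8N^5/106^2$.

## VII. CONCLUSION

When $R>2k$ and $T\ge N^{k+\varepsilon}$, the sample criterion for tensors of order $k$ is, at leading order, the sum of the intended contrast and a second function of the outputs. That function is the asymptotic variance of their sample cumulants of order $k$, and its weight is $N^{R-k}/T$. For matrices it reduces to the signed kurtosis. Depending on the sign, it either performs the separation by itself or prevents it up to an explicit threshold.

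Our positive results concern global maximizers and an index averaged over the outputs. They do not assert that Jacobi sweeps reach these maximizers. The window $T=N^{k+o(1)}$ remains open. So does the exact sample size when $\kappa_4=0$ for matrices, or $\mu=0$ for third-order tensors.

## APPENDIX A: PRELIMINARY LEMMAS

Write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for every $\delta>0$ we have $|\xi|\le N^\delta\zeta$ w.h.p. Such bounds are preserved by sums and products. When they are uniform, they are also preserved by maxima over polynomially many terms. Put $\rho=N^k/T$, so that $\sqrt{\lambda\rho}=N^{R/2}/T$.

Define symmetric tensors $A_r(a)$ by the formal series
$$\frac{e^{\langle\xi,a\rangle}}{\mathsf Ee^{\langle\xi,a\rangle}}=\sum_{r\ge0}\frac{\langle A_r(a),\xi^{\otimes r}\rangle}{r!}.\tag{9}$$
They are centered for $r\ge1$. Moreover, $A_1=a$, $A_2=aa^\top-I$, and $\langle A_k,u^{\otimes k}\rangle=P_k(u^\top a)$.

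By independence, the entry of $A_r$ in which each index $\ell$ occurs $n_\ell$ times is
$$\prod_\ell P_{\ell,n_\ell}(a_\ell),\tag{10}$$
where $P_{\ell,n}$ is the $n$th Appell polynomial of $a_\ell$. Thus $A_r$ and $a^{\otimes r}$ differ only at the $O(N^{r-1})$ entries with a repeated index. Also $|a|^2=N+O_\prec(\sqrt N)$. Hence
$$|A_r-a^{\otimes r}|\prec N^{(r-1)/2},\qquad |A_r|^2=N^r\big(1+O_\prec(N^{-1/2})\big).\tag{11}$$

Call a random matrix or tensor $X$ *regular* if $\|\langle X,L\rangle\|_q\le C_q|L|$ for all $q\ge2$ and all deterministic $L$, with $C_q$ independent of $N$.

**Lemma 1:** *For every fixed $r\ge1$, $A_r(a)$ is regular.*

*Proof:* By (10), $\langle A_r,L\rangle$ is a sum of boundedly many terms
$$\sum_{\ell_1<\dots<\ell_j}c_{\ell_1\cdots\ell_j}\prod_{i=1}^jP_{\ell_i,n_i}(a_{\ell_i}),$$
with all $n_i\ge1$ and $\sum c_{\ell_1\cdots\ell_j}^2\le r!\,|L|^2$. The factors are centered and have bounded moments. Grouped by $\ell_j$, each term is a sum of martingale differences $\phi_\ell$. The inequalities of Burkholder and Minkowski give $\|\sum\phi_\ell\|_q^2\le C_q\sum\|\phi_\ell\|_q^2$. Factor $P_{\ell,n_j}(a_\ell)$ out of $\phi_\ell$ by independence, and use induction on $j$. ∎

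**Lemma 2:** *Let $X$ and $Z$ be random $(d_1,d_2)$ matrices, with $d_1,d_2\le N^C$. The sums below run over at most $T$ independent copies.*

(a) *If $X$ is centered and regular, then*
$$\Big\|\sum X_t\Big\|\prec\sqrt{T(d_1+d_2)}+\sqrt{d_1d_2}.$$

(b) *If $\big\||Zv|\big\|_q\le C_q\sigma|v|$ for all $q$ and $v$, then*
$$\Big\|\sum(Z_t^\top Z_t-\mathsf EZ^\top Z)\Big\|\prec\sigma^2\big(\sqrt{Td_2}+d_2\big),\qquad\Big\|\sum Z_t^\top Z_t\Big\|\prec\sigma^2(T+d_2).$$

*Proof:* We use the matrix Rosenthal inequality, in the form obtained from [14, Thm. A.1] by symmetrization and dilation. Let the $Y_t$ be independent centered matrices with dimensions at most $d$. Let $q\ge2$, $p=q+\log 2d$, and
$$\nu^2=\max\Big(\Big\|\sum\mathsf EY_tY_t^\top\Big\|,\Big\|\sum\mathsf EY_t^\top Y_t\Big\|\Big).$$
Then
$$\Big\|\,\big\|\textstyle\sum Y_t\big\|\,\Big\|_q\le C\sqrt p\,\nu+Cp\,\Big\|\max_t\|Y_t\|\Big\|_q .$$
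For identically distributed terms, the last norm is at most $T^{1/q}\big\|\|Y_1\|\big\|_q$. By A3) and Markov's inequality with $q$ large, it suffices to bound $\nu$ and the moments of one term.

In (a), regularity gives $\mathsf E|Xv|^2\le Cd_1|v|^2$, $\mathsf E|X^\top v|^2\le Cd_2|v|^2$ and $\big\||X|\big\|_q\le C_q\sqrt{d_1d_2}$.

In (b), we have $\big\||Z|^2\big\|_q\le C_q\sigma^2d_2$ and $\|\mathsf EZ^\top Z\|\le C\sigma^2$. For a unit vector $v$,
$$v^\top\mathsf E(Z^\top Z)^2v\le\mathsf E\,|Z|^2|Zv|^2\le C\sigma^4d_2 .$$
These bounds give both assertions. ∎

Applying (b) to $Z=a^\top$ and (a) to the sample mean yields $\|\hat\Sigma-I\|\prec\sqrt{N/T}$. Therefore
$$\|W-I\|\prec\sqrt{N/T}.\tag{12}$$

We also need a decoupling identity, used as in the analysis of Gram matrices in [15]. Label the times by distinct nonzero vectors of $\mathbb F_2^d$, with $2^d\le2T$. Each linear form defines the set $\mathcal A$ of times at which it equals one. For $s\ne t$, exactly a quarter of the forms have $s\in\mathcal A$ and $t\notin\mathcal A$. Thus, for any matrices $Y_t$,
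$$\sum_{s\ne t}Y_s^\top Y_t=4\operatorname*{avg}_{\mathcal A}\Big(\sum_{s\in\mathcal A}Y_s\Big)^{\!\top}\Big(\sum_{t\notin\mathcal A}Y_t\Big),\tag{13}$$
where the average has at most $2T$ terms.

From now on, $X_t$ is the $(N^m,N^k)$ unfolding of $A_R(a(t))$, and $\bar X=\frac1T\sum_tX_t$. Let $\mathcal A$ be a set of times. Let $\Pi$ be an orthogonal projector of rank at most $N^k$, independent of $(X_t)_{t\in\mathcal A}$. Apply Lemma 2(a) conditionally on $\Pi$, in an orthonormal basis of its range. This gives the first of the bounds
$$\Big\|\frac1T\,\Pi\sum_{t\in\mathcal A}X_t\Big\|\prec\sqrt{\rho(1+\rho)},\qquad\Big\|\frac1T\sum_{t\in\mathcal A}X_t\Big\|\prec\sqrt{\lambda(1+\rho)}\quad(m\ge k).\tag{14}$$
The second is Lemma 2(a) itself.

**Lemma 3:** *We have $\hat K=K+\bar X+\Delta$, where*
$$\sup_{|u|=1}|\Delta u^{\otimes k}|\prec N^{(R-1)/2}/T.$$

*Proof:* Let $\bar A_r=\frac1T\sum_tA_r(a(t))$. Average (9) over the sample and take the formal logarithm. The difference between the sample and exact cumulant tensors is then
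$$\sum_\pi(-1)^{\#\pi-1}(\#\pi-1)!\bigotimes_{\beta\in\pi}\bar A_{\#\beta},$$
where $\pi$ runs over the partitions of the $R$ index positions. The one-block partition gives $\bar X$. For any other partition, contract $k$ positions with $u$. The norm of the result is the product of the norms of the contracted blocks.

By Lemma 2(a), a block of size $r$ has norm $\prec N^{r/2}/\sqrt T$. A partition with at least three blocks therefore contributes
$$\prec N^{R/2}T^{-3/2}\le N^{(R-1)/2}/T.$$

If there are two blocks, at most one is a singleton, because $R\ge3$. Since $k\ge2$, some block of size $r\ge2$ is contracted with $u$. Its norm is at most the operator norm of the $(N^{r-1},N)$ unfolding of $\bar A_r$. By Lemma 2(a) and $T\ge N$, this is $\prec N^{(r-1)/2}/\sqrt T$. The product is again $\prec N^{(R-1)/2}/T$. None of these bounds depends on $u$. ∎

## APPENDIX B: PROOF OF PROPOSITION 1

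Regard $h_t=A_k(a(t))$ and $b_t=A_m(a(t))$ as vectors, and put
$$\hat\Omega=\frac1T\sum_th_th_t^\top,\qquad\Lambda_1=\|K\|^2+\lambda(1+\rho).$$
Note that $\|K\|=\max_\ell|\kappa_{R,\ell}|$. The next lemma holds in the whole range A3).

**Lemma 4:** *If $R>2k$, then*
$$\sup_{|u|=1}\big|\hat g(u)-g(u)-\lambda\langle u^{\otimes k},\hat\Omega u^{\otimes k}\rangle\big|\prec\big(N^{-1/2}+\sqrt{N/T}\big)\Lambda_1 .$$

*Proof:* The hypothesis means $m\ge k+1$, that is, $\rho\le\lambda/N$.

*Step 1: Products of distinct samples.* In each term of (13), applied to the $X_t$, insert the projector onto the range of $\sum_{t\notin\mathcal A}X_t$. This projector has rank at most $N^k$ and is independent of the other sum. By (14),
$$\Big\|\frac1{T^2}\sum_{s\ne t}X_s^\top X_t\Big\|\prec\sqrt{\lambda\rho}\,(1+\rho)\le N^{-1/2}\Lambda_1 .$$
In the same way, the projector onto the range of $K$ gives
$$\|K^\top\bar X\|\prec\|K\|\sqrt{\rho(1+\rho)}\le N^{-1/2}\Lambda_1 .$$

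*Step 2: Products of a sample with itself.* Write $X_t=b_th_t^\top+Z_t$, and drop the subscript $t$ for the moment. By (10), the entry $Z_{JI}$ vanishes unless the tuples $J$ and $I$ share an index. For a vector $v=(v_I)$, let $v^J$ be its restriction to the tuples that meet $J$. Then
$$(Zv)_J=\langle A_R,e_J\otimes v^J\rangle-b_J\langle h,v^J\rangle .$$
Lemma 1 and the Cauchy–Schwarz inequality give $\|(Zv)_J\|_q\le C_q|v^J|$. Each $I$ meets at most $kmN^{m-1}$ tuples $J$, so
$$\big\||Zv|\big\|_q^2\le\sum_J\|(Zv)_J\|_q^2\le C_qN^{m-1}|v|^2 .$$
Lemma 2(b), applied to $Z$ and to $h^\top$, now gives
$$\Big\|\sum_tZ_t^\top Z_t\Big\|\prec N^{m-1}T(1+\rho),\qquad\|\hat\Omega\|\prec1+\rho .$$
By (11), $|b_t|^2=N^m(1+O_\prec(N^{-1/2}))$ for all $t$. The cross term satisfies
$$\Big\|\sum_th_tb_t^\top Z_t\Big\|\le\Big\|\sum_t|b_t|^2h_th_t^\top\Big\|^{1/2}\Big\|\sum_tZ_t^\top Z_t\Big\|^{1/2}\prec N^{m-1/2}T(1+\rho).$$
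Consequently,
$$\Big\|\frac1{T^2}\sum_tX_t^\top X_t-\lambda\hat\Omega\Big\|\prec N^{-1/2}\Lambda_1 .$$

*Step 3: The remainder and the whitening.* Put $\Gamma=K^\top K+\lambda\hat\Omega$. Then $\|\Gamma\|\prec\Lambda_1$, and Steps 1 and 2 show that
$$\big\|(K+\bar X)^\top(K+\bar X)-\Gamma\big\|\prec N^{-1/2}\Lambda_1 .$$
The bound in Lemma 3 equals $N^{-1/2}\sqrt{\lambda\rho}$, which is at most $N^{-1/2}\sqrt{\Lambda_1}$. Hence, uniformly over unit vectors,
$$|\hat Ku^{\otimes k}|^2=\langle u^{\otimes k},\Gamma u^{\otimes k}\rangle+O_\prec(N^{-1/2}\Lambda_1).\tag{15}$$
Let $\tilde u=Wu/|Wu|$. When $\|W-I\|\le\frac12$, (2) gives
$$\hat g(u)=\big(1+O(\|W-I\|)\big)|\hat K\tilde u^{\otimes k}|^2,\qquad|\tilde u^{\otimes k}-u^{\otimes k}|\le C\|W-I\|.\tag{16}$$
Apply (15) at $\tilde u$ and use (12). ∎

Now suppose that $T\ge N^{k+\varepsilon}$, so that $\rho\le N^{-\varepsilon}$ and $N/T\le\rho$.

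If $R>2k$, then $\Lambda_1\le2\Lambda$. Lemma 2(b) gives $\|\hat\Omega-\mathsf Ehh^\top\|\prec\sqrt\rho$, and
$$\langle u^{\otimes k},(\mathsf Ehh^\top)u^{\otimes k}\rangle=V_k(u).$$
By Lemma 4, the left side of (5) is $\prec(N^{-1/2}+\sqrt\rho)\Lambda$.

If $R\le2k$, Lemma 2(a) gives $\|\bar X\|\prec\sqrt\rho$, and the bound in Lemma 3 is at most $\rho$. Together with (12) and (16), this gives $\hat g(u)=g(u)+O_\prec(\sqrt\rho)$ uniformly in $u$. Finally, $\lambda V_k\le C\rho$.

Thus (5) holds for any $c<\frac12\min(1,\varepsilon)$. ∎

## APPENDIX C: PROOF OF PROPOSITION 2

Here $\rho\ge N^\varepsilon$ and $\lambda\ge N$. All $o(1)$ terms below hold w.h.p. and are uniform. Let $\Phi$ be the matrix with columns $h_1,\dots,h_T$. Lemma 4 gives
$$\frac{\hat g(u)}{\lambda\rho}=f(u)+o(1),\qquad f(u)=N^{-k}|\Phi^\top u^{\otimes k}|^2 .$$

We first bound $\|\Phi\|$. By (11), the diagonal entries of $\Phi^\top\Phi$ are $N^k(1+o(1))$. For the off-diagonal part, apply (13) with $Y_t=h_te_t^\top$. Let $\Phi_{\mathcal A}$ consist of the columns indexed by $\mathcal A$. Let $\Pi$ project onto the range of $\Phi_{\mathcal A^c}$, which has dimension at most $T$. Lemma 2(b), applied conditionally on $\Pi$ for the first bound, gives
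$$\|\Pi\Phi_{\mathcal A}\|^2\prec T,\qquad\|\Phi_{\mathcal A^c}\|^2\prec N^k.$$
The off-diagonal part therefore has norm $\prec\sqrt{TN^k}\le N^{k-\varepsilon/2}$. Hence $\|\Phi\|^2\le N^k(1+o(1))$.

Next, $f(e_\ell)=N^{-k}\sum_tP_{\ell,k}(a_\ell(t))^2\prec1/\rho$. Since $|u^{\otimes k}-u_\ell^ke_\ell^{\otimes k}|^2=1-u_\ell^{2k}$, the triangle inequality gives
$$f(u)\le1-\max_\ell u_\ell^{2k}+o(1)\le k\Big(1-\sum_\ell u_\ell^4\Big)+o(1).$$
Thus every orthogonal $S$ satisfies
$$\frac1N\sum_if(s_i)\le k\operatorname{ind}(S)+o(1).\tag{17}$$

Finally, orthonormalize $a(1),\dots,a(N)$ in this order. Let $\Pi_i$ be the projector onto the orthogonal complement of $s_1,\dots,s_{i-1}$, and set $s_i=\Pi_ia(i)/|\Pi_ia(i)|$. If the denominator vanishes, take any unit vector in the range of $\Pi_i$. Since $\Pi_i$ is independent of $a(i)$, Lemma 1 gives
$$(s_i^\top a(i))^2=\operatorname{tr}\Pi_i+\langle A_2(a(i)),\Pi_i\rangle=N-i+1+O_\prec(\sqrt N).$$
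By (11),
$$f(s_i)\ge N^{-k}\langle h_i,s_i^{\otimes k}\rangle^2=\Big(\frac{N-i+1}N\Big)^k+o(1).$$
For this matrix, the left side of (17) is at least $1/(k+1)-o(1)$. The same bound then holds for every global maximizer, and (17) gives the result. ∎

## APPENDIX D: PROOF OF PROPOSITION 5

Condition on the third block. By (12), we may assume that $\|W-I\|\le\frac12$. Put $v=(Wu)^{\otimes k}$ and $Q=(W^2)^{\otimes m}$. For the first two blocks, write $\hat K_j=K+\bar X_j+\Delta_j$ as in Lemma 3. Then
$$\begin{aligned}\tilde g(u)&=\langle\hat K_1v,Q\hat K_2v\rangle\\&=\langle\bar X_1v,Q\hat K_2v\rangle+\langle Q(K+\Delta_1)v,\bar X_2v\rangle+\langle(K+\Delta_1)v,Q(K+\Delta_2)v\rangle .\end{aligned}$$

In the first term, insert the projector onto the range of $Q\hat K_2$, which is independent of the first block. By (14) and Lemma 3, this term is $\prec\sqrt\rho\,(1+\sqrt\lambda)$.

In the second term, insert the projector onto the range of $Q(K+\Delta_1)$, which is independent of the second block. This term is $\prec\sqrt\rho$.

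By Lemma 3 and (12), the third term is $g(u)+O_\prec\big(N^{(R-1)/2}/T+\sqrt{N/T}\big)$.

All these bounds are uniform in $u$. The total error is $\prec\sqrt\rho+N^{R/2}/T\le2N^{-\varepsilon/2}$, which proves the first assertion.

For the second assertion, note that $\sum_ig(s_i)\le\sum_\ell\kappa_{R,\ell}^2q_\ell$, with equality at $S=I$. Every global maximizer therefore satisfies
$$\min_\ell\kappa_{R,\ell}^2\cdot\operatorname{ind}(S)\le\frac1N\sum_\ell\kappa_{R,\ell}^2(1-q_\ell)\le2N^{-c}.$$
∎
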